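# Accidental formal concepts trap the coupling Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VKF method samples formal concepts with a coupling Markov chain instead of listing them. It was designed against exponential cost and accidental concepts. We show that it can fail on both counts, and we find the exact exponents. On an $n\times n$ Bernoulli context of density $p$, one sample takes expected time $2^{(1+o(1))\log_{1/p}((1-p)n)}$, provided that $(1-p)n$ and this exponent tend to infinity. Hence no polynomial bound holds for general contexts. The worst case is $e^{\Theta(n)}$, and one sample can take superpolynomially longer than listing the whole lattice. When $s=n^\sigma$ real causes are hidden in Bernoulli noise, the chain needs $s^{(1+o(1))\log_{1/p}n}$ steps to meet a single concept with predictive value. This lower bound also holds for the polynomial-time variant with negated attributes.

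**Keywords:** formal concept, coupling Markov chain, Bernoulli context, mixing time, overfitting

## 1 Introduction

Learning by Formal Concept Analysis (FCA) [3] proposes the common attributes of training objects as causes of their target property. Two difficulties limit this approach:

- A context may have exponentially many concepts.
- Concepts may be accidental, that is, their objects may share attributes by chance. Vinogradov [11] showed that neither counterexamples nor a lower bound on the extent removes all such concepts.

The VKF method [10] is his response to both. It starts with the least and the greatest concept. At each step it draws a random object or attribute, adds it to both concepts, and closes them. When the two coincide, the result is offered as a hypothesis and checked against the counterexamples.

Consider the context of damaged planes from [11]:

| | $f_1$ | $f_2$ | $f_3$ |
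|---|---|---|---|
| $o_1$ | 1 | 0 | 0 |
| $o_2$ | 1 | 0 | 1 |
| $o_3$ | 0 | 1 | 1 |
| $o_4$ | 0 | 1 | 0 |

The real causes are $f_1$ and $f_2$. After the draws $o_2,f_3,o_3$ the two copies meet at $(\{o_2,o_3\},\{f_3\})$, which is accidental. So we need to know how long the copies take to meet, and how often they find a real cause.

Polynomial bounds on the meeting time are known for special lattices such as Boolean algebras; see the survey [12]. The strongest result [14] gives a polynomial bound after the negation of every attribute is adjoined to the context. As far as we know, the question for arbitrary contexts has remained open. A small probability of overfitting was obtained in [13] for Boolean algebras.

The main results of this paper answer both questions.

- **Theorem 1** gives the exponent of the meeting time on Bernoulli contexts. For a square context of fixed density $p$ the time is $n^{1/\log_2(1/p)+o(1)}$. The exponent is $1$ at $p=0.5$, about $6.6$ at $p=0.9$, and about $69$ at $p=0.99$. The worst case over $n\times n$ contexts is $e^{\Theta(n)}$.
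- **Theorem 2** gives contexts with $N$ rows and columns and fewer than $N$ concepts on which one sample takes $N^{\Omega(\log N)}$ steps. This is optimal up to the constant in the exponent.
- **Theorem 3** gives the exponent of the time needed to meet a useful concept when real causes are present. This time is superpolynomial, even with negated attributes, and even when counting pairs of attributes reveals every cause.

## 2 Basic definitions and facts

Let $(G,M,I)$ be a finite context, with derivation operators $(\cdot)'$. A **concept** is a pair $(A,B)$ with **extent** $A=B'\subseteq G$ and **intent** $B=A'\subseteq M$. Ordered by extents, the concepts form a lattice $\mathbf B$ with least element $\bot=(M',M)$ and greatest element $\top=(G,G')$ [3]. Put
$$N=|G|+|M|,\qquad \alpha=|G|/N,\qquad \beta=|M|/N .$$

An object $g$ and an attribute $m$ act on concepts by the **moves**
$$g:(A,B)\mapsto\big((B\cap g')',\,B\cap g'\big),\qquad m:(A,B)\mapsto\big(A\cap m',\,(A\cap m')'\big).$$
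These are the join with $(g'',g')$ and the meet with $(m',m'')$, so they preserve order.

The **chain** applies independent moves drawn uniformly from $G\sqcup M$. The **coupling chain** [10] applies the same moves to two copies started at $\bot$ and $\top$. Its **meeting time** $T$ is the first time at which they coincide. The expectation $\mathbf ET$ is always over the moves, with the context fixed.

By monotonicity, the trajectories from all starting points have merged at time $T$ (cf. [7]). Thus the stationary law is unique. Let $t_{\rm mix}$ be the least time at which the law from every start is within total variation distance $1/4$ of it. Markov's inequality gives
$$t_{\rm mix}\le 4\,\mathbf ET+1. \tag{1}$$
If the laws from $\bot$ and $\top$ are at distance greater than $1/2$ at time $t$, then $t_{\rm mix}>t$.

**Lemma 1.** *Apply a sequence of moves to $(A,B)$. Let $U$ be the set of attributes drawn. Let $S$ be the set of drawn objects that have all attributes drawn after them. Then the final intent is contained in $(B\cup U)''\cap S'$.*

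*Proof.* A drawn object enters the extent. An object leaves it only when an attribute that it lacks is drawn. So the final extent contains $(B\cup U)'\cup S$. Apply the derivation operator. □

**Lemma 2.** *If $t$ random moves send all concepts to a single concept with probability at least $\pi$, then $\mathbf ET\le t/\pi$.*

*Proof.* Divide time into independent blocks of length $t$. □

**Proposition 1.** *Every context satisfies $\mathbf ET\le\min\{Ne^N,\;N^{\log_2|\mathbf B|}\}$.*

*Proof.* Take an inclusion-minimal $S\subseteq G$ with $S'=G'$, and put $r=|S|$. If $r=0$ then $T=0$.

Distinct subsets of $S$ have distinct derivations. Indeed, $S_1'=S_2'$ and $g\in S_1\setminus S_2$ would imply $(S\setminus\{g\})'=S'$. Hence $2^r\le|\mathbf B|$.

Drawing the elements of $S$ in any order sends every concept to $\top$. Lemma 2 gives $\mathbf ET\le rN^r/r!$, which implies both bounds. □

The next fact explains why Boolean algebras behave well.

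**Proposition 2.** *If $\mathbf B$ is modular, then $\mathbf ET\le N(1+\ln N)$.*

*Proof.* By the modular rank identity, a join or meet never increases the rank difference of two comparable elements. When the difference is $j$, at least $j$ objects lie in the upper extent but not in the lower. Drawing any of them decreases the difference. So $\mathbf ET\le\sum_{j\le N}N/j$. □

We also use a standard drift estimate.

**Lemma 3.** *Let $\theta>1$ and $a\ge0$, and let $(Z_i)$ be a process with $Z_0$ fixed. Suppose that $\mathbf E[\theta^{Z_{i+1}}\mid\text{past}]\le\theta^{Z_i}+a$ whenever $Z_0,\dots,Z_i<z$. Then*
$$\mathbf P\big(\max_{i\le t}Z_i\ge z\big)\le(\theta^{Z_0}+at)\,\theta^{-z}.$$

*Proof.* Stop the process when it first reaches $z$. The expectation of $\theta^{Z_i}$ then grows by at most $a$ per step. Apply Markov's inequality. □

## 3 Probabilistic models

Throughout, $q=1-p$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

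### 3.1 Contexts without causes

**Definition 1.** *A **Bernoulli context** has $k$ objects and $n$ attributes. Each incidence is present independently with probability $p=p(n)$.*

This is the model of accompanying attributes in [11], so all of its concepts are accidental. Put
$$\lambda=\ln(1/p),\qquad \ell=\frac{\ln(qn)}{\lambda}=\log_{1/p}(qn),$$
and assume
$$k/n\to\rho\in(0,\infty),\qquad qn\to\infty,\qquad \ell\to\infty. \tag{2}$$
We have $\lambda\ge q$ always, and $\lambda\le2q$ when $q\le1/2$. Hence, for large $n$,
$$\frac1{2q}\le\ell\le\frac{\ln(qn)}q=o(n),\qquad \frac1\lambda=o(\ell). \tag{3}$$

**Lemma 4.** *Fix $0<\varepsilon<1/10$ and put $\eta=(qn)^{-\varepsilon/3}$. W.h.p. the following statements and their duals hold.*

*(a) If $F\subseteq M$ and $|F|\le(1-\varepsilon)\ell$, then $(1-\eta)p^{|F|}\le|F'|/k\le(1+\eta)p^{|F|}$.*

*(b) If $F\subseteq M$ and $|F|\le(1-2\varepsilon)\ell$, then $|F''|\le|F|+3\eta/\lambda$ and $|F'|>\ell$.*

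*Proof.* (a) The size of $F'$ is binomial with mean at least $(k/n)(qn)^\varepsilon/q$. By Chernoff's bound, a given $F$ fails with probability $\exp(-\Omega((qn)^{\varepsilon/3}/q))$. By (3), the number of sets $F$ is at most
$$(en/\ell)^\ell\le\exp\big(\ln(qn)\ln(2eqn)/q\big).$$
A union bound proves (a). The dual is proved in the same way.

(b) Suppose that the first claim fails. Add $j=\lfloor3\eta/\lambda\rfloor+1$ elements of $F''\setminus F$ to $F$. This does not change $F'$. Since $j=o(\ell)$, part (a) applies to both sets and gives
$$1-\eta\le(1+\eta)p^j<(1+\eta)e^{-3\eta},$$
which is false for small $\eta$. The second claim follows from (a) and (3), because $|F'|=\Omega((qn)^\varepsilon/q)$. □

### 3.2 Contexts with real causes

Fix $p,\sigma\in(0,1)$. Let $n\le k\le n^{O(1)}$, and put
$$s=\lfloor n^\sigma\rfloor,\qquad d=\lceil\ln^2n\rceil,\qquad R=3d^2,\qquad h=\log_{1/p}n .$$

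**Definition 2.** *A **planted context** has $k$ rows and $n$ columns with independent labels. A row has a uniform label in $\{1,\dots,s\}$. A column has each of these labels with probability $d/n$, and label $0$ otherwise. Start with an independent Bernoulli$(p)$ noise matrix, and set an entry to $1$ whenever its row and column have the same label. For $i\ge1$, the columns labelled $i$ form the **real cause** $C_i$.*

Thus a training object is a real cause together with noise. A counterexample is pure noise. Unlike in [11], the attributes of a cause can also occur by chance.

We also consider the context **with negations** [14]. In it, each column gives two attributes, one for each value.

Given the causes, let $P_+(B)$ and $P_-(B)$ be the probabilities that a fresh positive object and a fresh counterexample have all attributes of $B$.

**Definition 3.** *A concept with intent $B$ is **informative** if*
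$$P_+(B)\ge1.01\,P_-(B)\qquad\text{and}\qquad P_+(B)\ge e^{-\ln^3n}.$$

This is a weak requirement. Any other concept either almost never applies, or applies to both classes almost equally often. The constant $1.01$ can be replaced by any constant greater than $1$.

A **line** is a row or a column. Put $c_0=\min(p,q)/2$.

**Lemma 5.** *W.h.p. the following event $\mathcal E$ holds.*

*(a) Each cause has between $d/2$ and $2d$ columns, and its label is carried by between $k/(2s)$ and $2k/s$ rows.*

*(b) In every line, zeros and ones each make up a fraction at least $c_0$.*

*(c) Any $d$ objects have at most $R$ common attributes, with or without negations.*

*Moreover, fix $\varepsilon>0$. On $\mathcal E$, for large $n$, an informative intent has at most $R$ attributes and involves at least $(1-\varepsilon)\sigma h$ columns of some one cause.*

*Proof.* Parts (a) and (b) follow from Chernoff's bound.

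The probability that some $d$ rows of the noise matrix agree in some $d$ columns is at most $\big(kn(p^d+q^d)\big)^d=o(1)$. Planting affects at most $2d^2$ columns of any $d$ rows. This proves (c).

If $|B|>R$, then $P_+(B)\le\max(p,q)^{R-2d}<e^{-\ln^3n}$. Now let $|B|\le R$, and suppose that $B$ involves fewer than $(1-\varepsilon)\sigma h$ columns of each cause. At most $R$ causes meet these columns, so
$$P_+(B)\le P_-(B)\Big(1+\frac Rs\,p^{-(1-\varepsilon)\sigma h}\Big)=(1+o(1))P_-(B).\qquad\square$$

The next lemma says that a cause is hard to find by inspecting few lines. To **read** a line is to learn all its entries and its label.

**Lemma 6.** *Fix $0<\varepsilon<1$. Let an adaptive randomized algorithm read at most $Q=n^{o(1)}$ lines of a planted context. The probability that, for some $i\ge1$, it reads at least $(1-\varepsilon)\sigma h$ columns labelled $i$ is at most $s^{-(1-\varepsilon-o(1))h}$.*

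*Proof.* We may assume that no line is read twice. Every revealed entry lies in a line whose label is known. The likelihood of the transcript is therefore a product with one factor for each unread line. So the unknown labels are conditionally independent.

Fix $i$. Suppose that $x$ columns and $y$ rows labelled $i$ have been read.

For an unread column, the likelihood ratio of label $i$ to label $0$ is either $0$ or $p^{-y}$. Label $0$ has prior probability at least $1/2$. So the column has label $i$ with conditional probability at most $(2d/n)p^{-y}$.

For an unread row, compare $i$ with the labels carried by no read column. There are at least $s-Q\ge s/2$ of these. So the row has label $i$ with conditional probability at most $(2/s)p^{-x}$.

Stop when $x\ge(1-\varepsilon)\sigma h$ or $y\ge(1-\varepsilon)h$ first holds. For large $n$ we then have $x\le\sigma h$ and $y\le h$. Specify the final $x$ and $y$, which readings have label $i$, and which of those are rows. There are $n^{o(h)}$ such patterns.

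Multiply the conditional bounds along one pattern. Each pair consisting of a row and a column labelled $i$ contributes one factor $1/p$, when the later of the two is read. So the pattern has probability at most
$$(2d/n)^x(2/s)^yp^{-xy}=n^{-(x+\sigma y-xy/h)+o(h)}.$$
At the stopping time,
$$x+\sigma y-\frac{xy}h=\sigma h-\frac{(\sigma h-x)(h-y)}h\ge(1-\varepsilon)\sigma h .$$
Sum over the patterns and over the $s=n^{o(h)}$ labels. □

## 4 Main results

### 4.1 The meeting time on Bernoulli contexts

We first show that the upper copy is trapped among concepts with short intents.

**Lemma 7.** *Assume (2) and the conclusions of Lemma 4. Fix $1<\theta<1+\rho$. For large $n$, the chain started at $\top$ reaches an intent of size at least $(1-2\varepsilon)\ell$ within $t$ steps with probability at most $(t+1)\,\theta^{-(1-5\varepsilon)\ell}$.*

*Proof.* Since $\beta\to1/(1+\rho)$, there are a constant $\delta>0$ and a constant positive integer $D$ with
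$$\beta\theta+\theta^{-D}+2\delta\le1-\delta$$
for large $n$. Divide time into blocks of $\tau=\lceil\delta/\lambda\rceil=o(\ell)$ steps. Let $Z_i$ be the size of the intent after $i$ blocks. Lemma 4(b), applied to $F=\varnothing$, gives $Z_0=o(\ell)$.

Suppose that a block starts with an intent $B$ of size less than $(1-3\varepsilon)\ell$. By Lemmas 1 and 4(b), every intent in the block has size at most
$$|B|+\tau+3\eta/\lambda\le|B|+\varepsilon\ell .$$
With $U$ and $S$ as in Lemma 1, the last intent has size at most
$$|B\cap S'|+|U|+3\eta/\lambda. \tag{4}$$
If $|B|<\varepsilon\ell$, we simply use $\theta^{Z_{i+1}}\le\theta^{2\varepsilon\ell}$.

Now let $|B|\ge\varepsilon\ell$. Reveal the moves of the block in reverse order. Keep the set $U^*$ of attributes revealed so far, and a set $B^*$, initially equal to $B$. Call a revealed object *effective* if it has all of $U^*$ and lacks at least $D$ members of $B^*$. In that case delete $D$ such members from $B^*$. Effective objects belong to $S$. So if there are $e$ effective moves, then
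$$|B\cap S'|\le|B|-De. \tag{5}$$

Almost all objects are effective, whatever has been revealed before:

- Before each move is revealed, $|U^*|\le\tau-1<\delta/\lambda$. By Lemma 4(a), the fraction of objects lacking some member of $U^*$ is at most $1-(1-\eta)e^{-\delta}\le\delta+\eta$.
- We have $|B^*|\ge\varepsilon\ell-D\tau\ge\varepsilon\ell/2$. Choose $D$ disjoint subsets of $B^*$ of size $\lfloor\varepsilon\ell/(2D)\rfloor$. An object lacking fewer than $D$ members of $B^*$ has one of these subsets entirely. By Lemma 4(a), the fraction of such objects is at most $2D(qn)^{-\varepsilon/(4D)}=o(1)$.

Give a move the factor $\theta$ if it is an attribute, $\theta^{-D}$ if it is an effective object, and $1$ otherwise. Each factor has conditional mean at most $\beta\theta+\theta^{-D}+2\delta\le1-\delta$. By (4) and (5),
$$\mathbf E[\theta^{Z_{i+1}}\mid\text{past}]\le\theta^{|B|}(1-\delta)^\tau\theta^{3\eta/\lambda}\le\theta^{|B|},$$
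because $3\eta/\lambda\le3\eta\tau/\delta=o(\tau)$.

Apply Lemma 3 with $a=\theta^{2\varepsilon\ell}$ and $z=(1-3\varepsilon)\ell$. While $Z_i<z$, all intents within the blocks have size less than $(1-2\varepsilon)\ell$. □

**Theorem 1.** *Assume (2), and put $\gamma=1+\min(\rho,1/\rho)$. Then w.h.p. a Bernoulli context satisfies*
$$\mathbf ET=\gamma^{(1+o(1))\log_{1/p}(qn)}\qquad\text{and}\qquad t_{\rm mix}=\gamma^{(1+o(1))\log_{1/p}(qn)}.$$

*Proof.* By (1), it suffices to bound $t_{\rm mix}$ from below and $\mathbf ET$ from above. Fix $0<\varepsilon<1/10$.

*Lower bound.* Fix $1<\theta<\gamma$ and put $t=\lfloor\theta^{(1-6\varepsilon)\ell}\rfloor$. Lemma 7 and its dual both apply. With probability $1-o(1)$, at time $t$ the upper copy has an intent of size less than $(1-2\varepsilon)\ell$, and the lower copy has an extent of size less than $(1-2\varepsilon)\ell$. By Lemma 4(b), no concept has both properties. Hence $t_{\rm mix}>t$.

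*Upper bound.* Assume $\rho\ge1$, so that $\alpha\to1/\gamma$. The other case is dual. Draw $t=\lceil(1+2\varepsilon)\ell\rceil$ independent uniform objects. Since $t=o(k)$, w.h.p. at least $(1+\varepsilon)\ell$ of them are distinct. Averaged over the context, their number of common attributes is then at most $np^{(1+\varepsilon)\ell}=(qn)^{-\varepsilon}/q$.

Put $r=(qn)^{-\varepsilon/2}/q$. By Markov's inequality, w.h.p. the context is such that at least half of all $t$-tuples of objects have at most $r$ common attributes.

Suppose that the first $t$ moves form such a tuple. For each of its common attributes outside $G'$, choose an object lacking that attribute. This gives $j\le r$ distinct objects. If the next $j$ moves are these objects in any order, every concept is sent to $\top$. This has probability
$$j!/N^j\ge\big(r/(eN)\big)^r=e^{-o(\ell)},$$
since $r\ln(eN/r)=o(1/q)=o(\ell)$ by (3). Lemma 2 now gives
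$$\mathbf ET\le2(t+r)\,\alpha^{-t}e^{o(\ell)}=\gamma^{(1+2\varepsilon+o(1))\ell}.$$

Finally let $\varepsilon\to0$ and $\theta\to\gamma$. □

**Corollary 1.** *The maximum of $\mathbf ET$ over all $n\times n$ contexts is $e^{\Theta(n)}$. The same holds for $t_{\rm mix}$.*

*Proof.* The upper bounds follow from Proposition 1 and (1). Let $f(n)$ be the maximum of $\ln t_{\rm mix}$, and suppose that $f(n)=o(n)$ along a subsequence. Take $q=\omega/n$, where $\omega\le\sqrt n$ tends to infinity so slowly that $\omega f(n)=o(n)$ along that subsequence. Then $\ell\sim n\ln\omega/\omega$, so (2) holds and $f(n)=o(\ell)$. This contradicts Theorem 1. □

### 4.2 Sampling can be slower than listing

The chain can also be slow when the lattice is small. The construction uses the following consequence of the expansion of random regular bipartite graphs [5, Theorem 4.16].

There is $\kappa>0$ such that, for every large $K$, some $8$-regular bipartite graph with sides $V,P$ of size $K$ satisfies
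$$|\Gamma(S)|\ge6|S|\quad\text{for every $S$ within one side with }|S|\le K_0:=\lfloor\kappa K\rfloor. \tag{6}$$
Here $\Gamma(S)$ is the neighbourhood of $S$. In particular $K_0\le K/6$. We need two consequences of (6).

- If $|\Gamma(S)|<6K_0$, then $|S|<K_0$.
- If $0<|S|\le K_0$, then some vertex of $S$ has at least two *private* neighbours, adjacent to no other vertex of $S$. Indeed, there are at least $2|\Gamma(S)|-8|S|\ge4|S|$ private neighbours in total.

**Theorem 2.** *There is $c>0$ with the following property. For every large $K$ and every integer $W\ge K^4$, some context with $W^4\le N\le2W^4$ has at most $2^{K+1}$ concepts and satisfies $t_{\rm mix}\ge N^{cK}$.*

By Proposition 1, every such context has $\mathbf ET\le N^{K+1}$. So the exponent is optimal up to the constant $c$.

*Proof.* The objects are the vertices $v\in V$ and one new object $c_m$ for each $m\in P$. The attributes are the vertices $m\in P$ and one new attribute $b$. The object $v$ lacks exactly $\Gamma(v)$. The object $c_m$ lacks exactly $m$ and $b$. Repeat the rows and columns as follows:

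| row or column | $v$ | $m$ | $c_m$ | $b$ |
|---|---|---|---|---|
| copies | $1$ | $W$ | $W^2$ | $W^4$ |

Repetition changes only the probabilities of the moves, so we identify copies below. There are $K+1$ distinct columns, hence at most $2^{K+1}$ concepts. Put $\theta=W^{1/64}$ and $t=\lfloor\theta^{K_0/2}\rfloor$.

*The upper copy.* At a concept $(A,B)$ let $Z=|V\setminus A|=|\Gamma(B\cap P)|$. Initially $Z=0$. Only moves in $P$ can increase $Z$, and they increase it by at most $8$. Their total probability is $KW/N$.

If $0<Z<K_0$, some $m\in B\cap P$ has a private neighbour. The move $c_m$ deletes $m$ from the intent and restores that neighbour to the extent. So $Z$ decreases with probability at least $W^2/N$.

Since $KW\theta^8\le W^2(1-1/\theta)$, the expectation of $\theta^Z$ does not increase when $0<Z<K_0$. Lemma 3 applies with $a=\theta^8$ and $z=K_0$. Thus, with probability $1-o(1)$ as $K\to\infty$, we have $|A\cap V|>K-K_0$ up to time $t$.

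*The lower copy.* Cut time into *stages*, each ending with a move $b$. At the start of a stage the extent is a set $X\subseteq V$. Define
$$\Psi(X)=\min\{\,|\Gamma(S)|-|S| : X\subseteq S\subseteq V,\ |S|\le K_0\,\},$$
with $\min\varnothing=\infty$, and let $Z=\min(\Psi(X),K_0)$. Initially $Z=0$.

Suppose that $Z<K_0$, and let $S$ attain the minimum. By (6), $|S|\le Z/5$ and $|\Gamma(S)|<6K_0/5$. Let $J$ be the number of moves in the stage before $b$.

Let $E$ consist of $\Gamma(S)$ and all members of $P$ lacked by objects drawn during the stage. Then $|E|\le|\Gamma(S)|+8J$. Throughout the stage the intent contains $P\setminus E$. Therefore $A\cap V$ stays inside
$$S^*=\{v\in V:\Gamma(v)\subseteq E\}\supseteq S .$$
If $J\le K_0/8$, then $|E|<6K_0$. In that case $|S^*|<K_0$, so $S^*$ is admissible in the definition of the next value of $\Psi$. This yields three facts.

1. The stage increases $Z$ by at most $8J$. Use $S^*$ when $J\le K_0/8$, and $Z\le K_0$ otherwise.
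2. If $J=0$, or if $J=1$ and the move is not in $V$, then $Z$ does not increase. Indeed, $\Gamma(S^*)$ exceeds $\Gamma(S)$ by at most one element, and if it does, then $S^*$ is strictly larger than $S$.
3. If $Z>0$, then $Z$ decreases with probability at least $W^{-3}/4$. To see this, take $v\in S$ with two private neighbours and take $m\in\Gamma(v)$. The stage $(m,b)$ has probability $(W/N)(W^4/N)$. It leaves the extent inside $S\setminus\{v\}$, whose value is at most $Z-1$.

We have $\mathbf P(J\ge j)\le u^j$ with $u=3K/W^2$. By facts 1 and 2, increases contribute to $\mathbf E\,\theta^{\Delta Z}-1$ at most
$$\theta^8KW^{-4}+\sum_{j\ge2}(\theta^8u)^j=O(W^{-13/4}).$$
For $Z>0$ this is outweighed by fact 3. So Lemma 3 applies to the stages, with $a=1$ and $z=K_0$.

Also, the probability that one of the first $t$ stages has $J>K_0/8$ is at most $tu^{K_0/8}=o(1)$. Hence, with probability $1-o(1)$, the lower copy has $|A\cap V|<K_0$ at all times up to $t$.

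The two copies are confined to disjoint sets of concepts. So $t_{\rm mix}>t\ge N^{cK}$ for a suitable $c>0$. □

Take $W=2^K$. All concepts can then be listed in time polynomial in $N$, for example by the Next Closure algorithm [3]. One sample takes expected time $N^{\Omega(\log N)}$.

Repeated rows and columns are not needed for this conclusion. Pass to the lattice $\mathbf B\times2^{[4K]}$, which has at most $N^2$ elements. Tag the copies of each object with distinct subsets of $[4K]$, including $\varnothing$. Tag the copies of each attribute with distinct subsets, including $[4K]$. Add the objects $(\bot,\{i\})$ and the attributes $(\top,[4K]\setminus\{i\})$, and use the product order as incidence.

The objects are join-dense and the attributes are meet-dense, so the concept lattice is this product [3]. All rows are distinct, and so are all columns. The first coordinate performs the original chain with some idle steps, so the same confinement holds.

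### 4.3 The time to meet a real cause

Run the coupling chain repeatedly, restarting at $(\bot,\top)$ after every meeting. Let $T^*$ be the total number of steps until either copy first occupies an informative concept. Every output is an occupied concept, and counterexamples can only discard outputs. So no informative hypothesis is produced before time $T^*$, however many counterexamples are used.

**Theorem 3.** *In a planted context, w.h.p. over the context and the moves,*
$$T^*=s^{(1+o(1))\log_{1/p}n}.$$
*The lower bound also holds with negations.*

*Proof.* Fix $0<\varepsilon<1/2$. On $\mathcal E$ we have $\top=(G,\varnothing)$ and $\bot=(\varnothing,M)$; call these the *extremes*. By Lemma 5(c), every concept has $|A|<d$ or $|B|\le R$. Also $\alpha\ge1/3$. The first three steps apply with or without negations.

*Step 1: the chain soon returns to an extreme.* Assume $\mathcal E$. Put
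$$j_0=\lceil\ln(2R)/c_0\rceil=O(\ln\ln n),\qquad j_1=\lceil\ln(4n)/c_0\rceil .$$
By Lemma 5(b), a random object lacks a given attribute with probability at least $c_0$, and dually. The following cases cover all concepts.

- If $|B|\le R$, the next $j_0$ moves are objects that empty the intent with probability at least $3^{-j_0}/2$.
- If $|A|<d$ and $\beta\ge1/\ln n$, the next $j_0$ moves are attributes that empty the extent with probability at least $(\ln n)^{-j_0}/2$.
- If $\beta<1/\ln n$, the next $j_1$ moves are objects that empty the intent with probability $\Omega(1)$.

Each bound is at least $n^{-o(1)}$. Hence there is $L=n^{o(1)}$ such that, from any concept, the next $L$ steps avoid both extremes with probability at most $e^{-\ln^3n}$.

*Step 2: a move can be computed by reading few lines.* Suppose that $\mathcal E$ holds and that the current concept is known.

For an attribute move, read its column to obtain the new extent $A$. If $|A|<d$, read all rows of $A$. Otherwise read $d$ rows of $A$, and then the columns of their at most $R$ common attributes. In either case this determines $A'$.

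For an object move, read its row to obtain the new intent $B$. If $|B|\le R$, read all columns of $B$. Otherwise read the columns of $R+1$ attributes of $B$. Fewer than $d$ objects have all of these attributes; read their rows. In either case this determines $B'$.

Finally, whenever the new intent has at most $R$ attributes, read all its columns. One move takes at most $4R$ readings.

Follow the chain in this way for $L$ steps from an extreme. Stop if the budget $Q=4RL$ would be exceeded, which cannot happen on $\mathcal E$. By Lemma 5, a visit to an informative concept forces the algorithm to read at least $(1-\varepsilon)\sigma h$ columns of one cause. By Lemma 6, the probability that $\mathcal E$ holds and such a visit occurs is at most $s^{-(1-\varepsilon-o(1))h}$.

*Step 3: the lower bound.* Use one sequence of independent moves for all runs. Every occupied concept lies on a trajectory that began at an extreme at some time $u$ and has not returned to an extreme since. Apply Steps 1 and 2 to each time $u\le t$ and each of the two extremes. This gives
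$$\mathbf P(T^*\le t,\ \mathcal E)\le2(t+1)\Big(s^{-(1-\varepsilon-o(1))h}+e^{-\ln^3n}\Big).$$
The right side tends to zero for $t=s^{(1-2\varepsilon)h}$.

*Step 4: the upper bound.* Now there are no negations, so $\alpha\ge1/2$. Put $r=\lceil(1+\varepsilon)h\rceil$. W.h.p., $r$ independent uniform rows labelled $1$ are distinct. Their expected number of common attributes outside $C_1$ is then at most $np^r\le n^{-\varepsilon}$. So w.h.p. the context satisfies $\mathcal E$, and at least half of these $r$-tuples have exactly $C_1$ in common.

A run begins with such a tuple with probability at least $\pi=\frac12(4s)^{-r}$. During these moves the upper copy stays at $\top$, while the lower intent contains $C_1$. So the run does not stop early, and the lower copy reaches the intent $C_1$. This concept is informative, because $P_+(C_1)\ge1/s$ and $P_-(C_1)\le p^{d/2}$.

By Lemma 5(b), $j_1$ object moves send every concept to $\top$ with probability at least $1/2$. Lemma 2 therefore bounds the expected length of a run by $2j_12^{j_1}=n^{O(1)}$. W.h.p. one of the first $\lceil n/\pi\rceil$ runs succeeds, and these runs take at most
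$$n^{O(1)}/\pi=s^{(1+\varepsilon+o(1))h}$$
steps. Let $\varepsilon\to0$. □

The data themselves need not be hard. Two columns of one cause both contain a $1$ in a given row with probability $p^2+(1-p^2)/s$. For any other pair this probability is smaller by at least $q^2/s$. If $k\ge s^2\ln^2n$, Hoeffding's inequality shows that counting pairs recovers all causes w.h.p.

## Conclusions

The coupling chain has no polynomial time bound on general contexts. It can be slow on pure noise, and it can be slower than computing the whole lattice. Adjoining negations makes each sample cheap [14]. In the planted model, however, it still takes superpolynomially many steps to obtain one informative hypothesis.

These results have limits. Theorem 1 assumes comparable numbers of objects and attributes, and it shows that sparse contexts are fast. Theorem 3 concerns individual hypotheses, and its model lets the attributes of a cause also occur by chance.

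Boley, Gärtner and Grosskreutz [1] sample concepts with a different, Metropolis–Hastings chain. Goldberg, Gysel and Lapinskas [4] proved that approximately counting maximal independent sets of bipartite graphs, and hence concepts, is hard. That result does not settle the question studied here, since the VKF chain does not aim at the uniform distribution.

Several ideas in the proofs have precedents. The picture of two traps, one for each side of a random bipartite graph, appears in the work of Dyer, Frieze and Jerrum [2] on independent sets. Repair through private neighbours in an expander is familiar from Sipser and Spielman [9]. Theorem 3 is analogous to Jerrum's theorem [6] that the Metropolis process misses planted cliques. Lemma 6 is related to lower bounds for adaptive probing [8]. The arguments of [2] and [6] use local moves and an explicit stationary law. The VKF chain offers neither, since a single closure can change most of a concept. Lemmas 6 and 7 take their place.
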